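\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{\normalsize\bf HOW MANY TRUNCATION LEVELS CAN THE CROSS-OVER CRITERION PRODUCE?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bharath, Pozdnyakov and Dey separate jumps from diffusion by splitting the increments at a zero of the empirical cross-over function. We ask how many such truncation levels a sample of size $n$ can offer. A deterministic sample can offer $n-1$. For i.i.d.\ observations from an arbitrary distribution the number is $O(\sqrt n)$, with a sub-Gaussian tail and absolute constants, and this order is attained. Jumps of both signs call for two levels. We show that the largest possible expected number of pairs of levels is $n^{2/3}$, up to a logarithmic factor, and that a Merton jump diffusion attains this order. Equivalently, these are the extremal numbers of fixed points of Lloyd's algorithm on the line with two and with three clusters.

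\medskip\noindent
{\footnotesize KEYWORDS: Clustering; Cross-over function; Lloyd's algorithm; Merton model; Truncation.}
\end{abstract}

\section{INTRODUCTION}
A standard way of isolating the jumps of a discretely observed price process is to set aside the increments that exceed a truncation level; see \cite{Man}. Bharath, Pozdnyakov and Dey \cite{BPD} let the data choose this level. They regard the diffusive increments and the jumps as two clusters, and look for a level midway between the two cluster means. Such levels are located by the empirical cross-over function of \cite{BPDa,BPDb}. That function may change sign repeatedly, and the test in \cite{BPD} uses the last change.

The question considered here is how many levels there are to choose from. The distribution of an increment changes with the sampling frequency, so an answer ought to hold uniformly over distributions. Since prices jump in both directions, it should also cover a lower and an upper level chosen jointly. The corresponding pair of cross-over functions is written down in \cite{BPDb}, but is not studied there.

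The splits in question are the fixed points of Lloyd's $k$-means algorithm \cite{Llo} for $k=2$ and $k=3$. At the population level, a log-concave density has only one \cite{Kie}, whereas Hartigan \cite{Har} found a distribution for which every split in two is a fixed point. The limit theory in \cite{Har,Pol,BPDb} and the heavy-tailed results of \cite{BJZ} concern the position of one empirical solution. Large numbers of fixed points have been exhibited for deterministic configurations with many clusters \cite{NN} and for Gaussian samples in high dimension \cite{Led}. The only distribution-free upper bounds known to us count all geometrically possible partitions, as in \cite{IKI}. On the line they give $n-1$ for two clusters and $\binom{n-1}2$ for three.

Write $\Lambda_{n,2}$ and $\Lambda_{n,3}$ for the two counts. Taking suprema over all distributions $F$ of an i.i.d.\ sample, we prove that for large $n$
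\[
c\,n^{1/2}\le\sup_FE\Lambda_{n,2}\le C\,n^{1/2},\qquad
c\,n^{2/3}\le\sup_FE\Lambda_{n,3}\le C\,n^{2/3}(\log n)^5 .
\]
The first order agrees with Smirnov's \cite{Smi} for the number of times an empirical distribution function crosses its mean. Here, however, the curve being crossed depends on the whole sample, and no moments are assumed. The second order comes from the interaction of the two levels through the middle cluster. Both upper bounds use the idea, due to Erd\H os \cite{Erd} in the Littlewood--Offord problem, that an event containing no long chain is improbable.

Section \ref{model} sets up the problem. Sections \ref{one} and \ref{two} treat one and two levels, and Section \ref{end} discusses what remains open. All proofs are collected in the Appendix.

\section{THE MODEL AND THE CLUSTERING CRITERION}\label{model}
Let $W_1,\dots,W_n$, $n\ge3$, be i.i.d.\ with an arbitrary distribution $F$, which may depend on $n$. This covers the increments $W_i=X_{i/n}-X_{(i-1)/n}$ of any L\'evy process, and in particular those of the Merton model
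\begin{equation}\label{merton}
X_t=X_0+\mu t+\sigma\mathbb B_t+\sum_{i=1}^{P_t(\lambda)}J_i .
\end{equation}
Here the Brownian motion $\mathbb B$, the Poisson process $P(\lambda)$ and the i.i.d.\ jumps $J_i$ are independent. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{Admissible levels}
Let $\overline W_{k,l}$ be the mean of the order statistics $W_{(k+1)},\dots,W_{(l)}$, and call the open interval $(W_{(k)},W_{(k+1)})$ \emph{gap} $k$. On $[\frac{k-1}n,\frac kn)$ the empirical cross-over function takes the value
\[
g_k=\overline W_{0,k}+\overline W_{k,n}-W_{(k)}-W_{(k+1)},\qquad1\le k\le n-1 .
\]
Let $Z_n$ be the number of sign changes in $g_1,\dots,g_{n-1}$, zeros being ignored. The level $(\overline W_{0,k}+\overline W_{k,n})/2$ is \emph{admissible} if it lies in gap $k$, so that truncating there reproduces the clusters that defined it. Likewise, for $1\le k<l\le n-1$, the pair
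\[
s=(\overline W_{0,k}+\overline W_{k,l})/2,\qquad t=(\overline W_{k,l}+\overline W_{l,n})/2
\]
is admissible if $s$ lies in gap $k$ and $t$ in gap $l$. Let $\Lambda_{n,2}$ and $\Lambda_{n,3}$ be the numbers of admissible levels and pairs.

\begin{remark}\label{smooth}
All three counts are lower semicontinuous functions of the sample. By adding vanishing Gaussian noise and using Fatou's lemma, it suffices to prove upper bounds when $F$ has an everywhere positive density. We assume this in the lemmas and in the proofs of the upper bounds.
\end{remark}

We shall work with $S=\sum_iW_i$, the counting function $N(t)=\#\{i:W_i\le t\}$, and
\[
A(t)=\sum_i(t-W_i)^+=\int_{-\infty}^tN,\qquad B(t)=\sum_i(W_i-t)^+=\int_t^\infty(n-N).
\]
Note that $B(t)-A(t)=S-nt$.

\subsection{Marks and blocks}
\emph{Mark} the order statistics of ranks $2^j$ and $n+1-2^j$, for $1\le2^j\le n$. A \emph{block} is the open interval between consecutive marks. Their ranks $r<r'$ satisfy
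\begin{equation}\label{ranks}
r'\le2r,\qquad n+1-r\le2(n+1-r').
\end{equation}
Thus a block contains fewer observations than lie on either side of it. Both \eqref{ranks} and the next lemma remain true if further marks are added.

\begin{lemma}\label{block}
If $t$ lies in a block, $A(t)\le\alpha N(t)$ and $B(t)\le\beta(n-N(t-))$, then the block has length at most $2(\alpha+\beta)$.
\end{lemma}

\begin{remark}\label{cond}
Given order statistics of prescribed ranks, the other observations form independent i.i.d.\ samples in the intervals between them. Take disjoint subintervals of these, determined by the given order statistics. If we condition further on the number of observations in each subinterval and on all observations outside them, the observations inside still form independent i.i.d.\ samples from the restrictions of $F$.
\end{remark}

\section{ONE TRUNCATION LEVEL}\label{one}
Put $d=(A+B)/n$ and, on $[W_{(1)},W_{(n)})$,
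\[
H=\frac B{n-N}-\frac AN=\frac{n\,(Nd-A)}{N(n-N)} .
\]
In gap $k$ we have $H(t)=\overline W_{0,k}+\overline W_{k,n}-2t$. Hence the admissible levels are the zeros of $H$ in the gaps, and $g_k$ is the value of $H$ at the midpoint of gap $k$. Call an observation $x$ a \emph{pivot} if $H$ jumps there from negative to positive, that is, if
\begin{equation}\label{pivot}
N(x-)<A(x)/d(x)<N(x).
\end{equation}
The function $H$ starts positive, ends negative, decreases in the gaps and jumps only upwards. Almost surely its one-sided limits at the observations are nonzero. Zeros and pivots therefore alternate, and
\begin{equation}\label{alt}
\Lambda_{n,2}=1+\#\{\text{pivots}\},\qquad Z_n\le2\Lambda_{n,2}-1 .
\end{equation}
Moving a nearby observation across $x$ changes $N(x)$ by one but changes $A(x)/d(x)$ by much less. This leads to a local bound.

\begin{lemma}\label{local}
Fix the observations outside a bounded interval $I$, and let the other $M$ be i.i.d.\ with a density on $I$. Let $R$ be the number of pivots $x\in I$ with $d(x)\ge2|I|$. Then $(ER^r)^{1/r}\le C\sqrt{rM}$ for every integer $r\ge1$.
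\end{lemma}

\begin{theorem}\label{T1}
For every distribution $F$, every $n\ge3$ and every $x>0$,
\[
P\big(\max(\Lambda_{n,2},Z_n)\ge x\sqrt n\big)\le2e^{-cx^2}.
\]
There is a fixed distribution with bounded support for which $E\Lambda_{n,2}\ge c\sqrt n$ and $EZ_n\ge c\sqrt n$ for all large $n$.
\end{theorem}

\begin{remark}\label{t2}
The ratio $A/(A+B)$ is the inverse of the sample expectile function, so \eqref{pivot} describes a crossing of sample quantiles and sample expectiles. In the population the two coincide identically for Student's $t$ with two degrees of freedom \cite{Koe}. Suitably scaled, its quantile function satisfies
\[
Q_*(p)=\frac{2p-1}{2\sqrt{p(1-p)}},\qquad\int_0^pQ_*=-\int_p^1Q_*=-\sqrt{p(1-p)},
\]
so that $Q_*(p)$ is always midway between the two truncated means, as in Hartigan's example. The deterministic sample $n\int_{(k-1)/n}^{k/n}Q_*$, $1\le k\le n$, has the $n-1$ admissible levels $Q_*(k/n)$. The square root in Theorem \ref{T1} is thus due to sampling alone.
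\end{remark}

\section{TWO TRUNCATION LEVELS}\label{two}
We begin with an informal account of the exponent. Suppose each outer cluster holds about $\lambda$ jumps of order one. Theorem \ref{T1} suggests up to $\sqrt\lambda$ choices for each level. Changing one level shifts the middle mean by about $\lambda/n$. The other level tolerates this shift as long as it is below the sampling error $\lambda^{-1/2}$ of an outer mean. The choices can therefore multiply, giving $\lambda$ pairs, until $\lambda=n^{2/3}$.

To show that no distribution does substantially better, we let the middle mean $z$ be a variable. For $s\ge W_{(1)}$ and $t\le W_{(n)}$ define
\begin{align*}
\Phi(s)&=\{z\ge s:\ N(s-)(z-s)\le A(s)\le N(s)(z-s)\},\\
\Psi(t)&=\{z\le t:\ (n-N(t))(t-z)\le B(t)\le(n-N(t-))(t-z)\},\\
\psi(s,t)&=\big(S+2A(s)-2B(t)\big)/n .
\end{align*}
In a gap, $\Phi(s)$ is a single point, the reflection in $s$ of the mean of the observations below $s$. It increases there with slope 2. At an observation, $\Phi$ fills in the downward jump of this function. The description of $\Psi$ is symmetric.

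Call $(s,t)$ a \emph{solution} if $z=\psi(s,t)$ belongs to $\Phi(s)\cap\Psi(t)$. Then $s\le z\le t$. Every admissible pair is a solution: with $z$ the middle mean, the sums of $W_i-z$ over the three clusters are $-2A(s)$, $0$ and $2B(t)$. For fixed $t$, each gap contains at most one solution $s$, because $\psi(\cdot,t)$ has slope less than 2 there.

Let $Y$ count the solutions in which $t$ is an observation, and $Y'$ those in which $s$ is one. Both are at most $2n^2$. The next lemma takes the place of \eqref{alt}.

\begin{lemma}\label{curves}
$\Lambda_{n,3}\le1+2Y+2Y'$.
\end{lemma}

For the local bound, let $I_1$ lie to the left of $I_2$, each being a bounded interval or a single point. Fix the observations outside $I_1\cup I_2$. Independently for $j=1,2$, place $M_j$ i.i.d.\ observations in $I_j$, with a positive density if $I_j$ is an interval and with $M_j=1$ if it is a point. The \emph{core} of $I_j$ is all of $I_j$ if $M_j\le1$. Otherwise it is the closed interval between the quartiles of the law on $I_j$.

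Let $w_1$ be the number of observations to the left of $I_1$, and $a_1$ their mean distance from $I_1$. Define $w_2,a_2$ in the same way from the observations to the right of $I_2$.

\begin{lemma}\label{box}
Suppose that
\begin{equation}\label{hyp}
\max(M_j,1)\le w_j,\qquad a_j>0,\qquad|I_j|\le a_j/32,\qquad j=1,2.
\end{equation}
Then the expected number of solutions with $s$ in the core of $I_1$ and $t$ an observation in the core of $I_2$ is at most $Cn^{2/3}\log n$.
\end{lemma}

\begin{theorem}\label{T2}
For every distribution $F$ and every $n\ge3$,
\[
E\Lambda_{n,3}\le Cn^{2/3}(\log n)^5 .
\]
Conversely, $E\Lambda_{n,3}\ge cn^{2/3}$ for all large $n$ in the model \eqref{merton} with $\mu=0$, $\sigma=1$, $\lambda=n^{2/3}$ and symmetric jumps satisfying
\begin{equation}\label{jumps}
P(|J|>t)=\frac1{4t^2}\quad(\tfrac12\le t\le1),\qquad P(|J|=2)=\tfrac14 .
\end{equation}
\end{theorem}

\section{CONCLUDING REMARKS}\label{end}
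For every L\'evy process and every sampling frequency, the cross-over criterion offers on average at most order $\sqrt n$ levels and at most $n^{2/3+o(1)}$ pairs of levels. Neither exponent can be lowered over i.i.d.\ samples. The example attaining the second is the kind of model for which two-sided truncation is intended, with a concentrated diffusion between two sparse groups of jumps.

These are worst-case statements. The intensity in Theorem \ref{T2} grows with $n$, and its lower bound concerns the expectation. We have not determined whether any logarithmic factor is needed, nor the exponents for four or more clusters.

\section{APPENDIX}
\subsection{Proof of Lemma \ref{block}:}
If the block is $(W_{(r)},W_{(r')})$, then \eqref{ranks} gives $r(t-W_{(r)})\le A(t)\le\alpha r'\le2\alpha r$. Hence $t-W_{(r)}\le2\alpha$. Symmetrically, $W_{(r')}-t\le2\beta$. \qed

\subsection{Proof of Lemma \ref{local}:}
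If $r>M/2$, then $R\le M\le\sqrt{2rM}$. So let $r\le M/2$ and put $m=M-r$. Place $r$ of the observations at $x_1<\dots<x_r$. They cut $I$ into pieces of probabilities $\pi_0,\dots,\pi_r$. Generate the other $m$ observations by drawing an infinite i.i.d.\ sequence in each piece, and keeping initial segments whose lengths form an independent multinomial vector.

Fix the sequences. Call a vector of lengths \emph{good} if it makes every $x_i$ a pivot with $d(x_i)\ge2|I|$. Compare two good vectors, the second indicated by primes, and let $D=\max_i|N(x_i)-N'(x_i)|$. Within each piece one sample contains the other, so $N-N'$ is monotone there. Therefore $|N-N'|\le D$ on $I$, while $N=N'$ outside $I$. Integration gives $|A-A'|\le D|I|$ and $|B-B'|\le D|I|$. At each $x_i$,
\[
\Big|\frac Ad-\frac{A'}{d'}\Big|
=n\,\frac{|(A-A')B'-A'(B-B')|}{(A+B)(A'+B')}\le\frac{D|I|}d\le\frac D2 .
\]
By \eqref{pivot}, $D<1+D/2$, so $D\le1$. Each $N(x_i)$ thus takes at most two values on good vectors, and there are at most $2^r$ good vectors.

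A multinomial vector is a vector of independent Poisson variables with means $m\pi_i$, conditioned to sum to $m$. The atoms of a Poisson law with mean $u$ are at most $u^{-1/2}$, and the conditioning event has probability at least $1/(e\sqrt m)$. So each vector has probability at most $e\,m^{-r/2}\prod_i\pi_i^{-1/2}$. Integrating over $x_1<\dots<x_r$ by Dirichlet's formula,
\[
E\binom Rr\le M^r\,2^re\,m^{-r/2}\,\frac{\Gamma(1/2)^{r+1}}{\Gamma((r+1)/2)}\le\big(C\sqrt{M/r}\big)^r .
\]
The inequality $R^r\le r^r\big(1+\binom Rr\big)$ completes the proof. \qed

\subsection{Proof of Theorem \ref{T1}:}
\emph{Upper bound.} A pivot $x$ satisfies $A(x)<d(x)N(x)$ and $B(x)<d(x)(n-N(x-))$. By Lemma \ref{block}, it is either a mark or lies in a block of length at most $4d(x)$. Cut each block into eight equal intervals. By Remark \ref{cond}, Lemma \ref{local} applies conditionally to each of them, and it counts all their pivots.

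There are $O(\log n)$ marks. The block sizes decrease geometrically towards both ends, so their square roots sum to $O(\sqrt n)$. Minkowski's inequality and \eqref{alt} give
\[
\big(E\max(\Lambda_{n,2},Z_n)^r\big)^{1/r}\le C\sqrt{rn},\qquad r=1,2,\dots
\]
By Remark \ref{smooth} this holds for every $F$. Markov's inequality with $r$ a small multiple of $x^2$ gives the tail bound.

\emph{Lower bound.} Start from the law with quantile function $Q_*$, and move its lowest and highest quarters to their means $\mp\sqrt3$. The remaining mass has a continuous positive density on $[-1/\sqrt3,1/\sqrt3]$. Call observations there \emph{inner}. Fix $t\in[-\frac12,\frac12]$. By Remark \ref{t2}, $t$ is still midway between the population means below and above it. All estimates below are uniform in $t$.

Condition on the inner observations. Of the remaining $m$, a $\mathrm{Bin}(m,\frac12)$ number $j$ equal $\sqrt3$. Write $H_j$ for the resulting function $H$. Let $E_1$ be the event that the counts and sums of the inner observations on each side of $t$ are within $K'\sqrt n$ of their means.

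On $E_1$ we have $H_j(t)=O(n^{-1/2})$ at $j=\lfloor m/2\rfloor$. Transferring an observation from $-\sqrt3$ to $\sqrt3$ raises both cluster means. For $|j-m/2|\le n^{2/3}$ and large $n$, these means are bounded away from $\mp\sqrt3$ and both clusters have size of order $n$. Hence
\[
c_0/n\le H_{j+1}(t)-H_j(t)\le C_0/n,
\]
and the jumps of $H_j$ at inner observations are at most $C_0/n$. The constants $c_0,C_0$ do not depend on $K'$. It follows that some $j=m/2+O(\sqrt n)$ has $|H_j(t)|\le C_0/n$. By Stirling's formula, this value has conditional probability at least $c(K')/\sqrt n$.

Let $E_2$ be the event that exactly one observation $x$ lies within $(2C_0+2)/n$ of $t$, and that $|x-t|\le1/n$. Then $P(E_2)\ge c$, and Chebyshev's inequality lets us fix $K'$ with $P(E_1\cap E_2)\ge c/2$. If $E_2$ holds and $|H(t)|\le C_0/n$, then $H$ is positive at the midpoint of the gap before $x$ and negative at the midpoint of the gap after it. This gives a sign change of $(g_k)$ and, almost surely, an admissible level between the two midpoints.

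Let $t$ run over a grid of spacing $3/n$. Different grid points give different $x$, so both expectations are at least $cn\cdot n^{-1/2}$. \qed

\subsection{Proof of Lemma \ref{curves}:}
Consider the polygonal lines in the $(z,y)$-plane
\begin{align*}
\mathcal C_1&=\{(z,2A(s)):\ z\in\Phi(s),\ W_{(1)}\le s\le W_{(n)}\},\\
\mathcal C_2&=\{(z,nz-S+2B(t)):\ z\in\Psi(t),\ t\le W_{(n)}\},
\end{align*}
oriented by increasing $s$ and $t$. Their common points correspond to the solutions.

The line $\mathcal C_1$ has a side of direction $(1,k)$ for gap $k$, and a side of direction $(-1,0)$ for each observation. The line $\mathcal C_2$ has a side of direction $(1,l)$ for gap $l$, where gap $0$ is $(-\infty,W_{(1)})$, and a side of direction $(-1,-n)$ for each observation. Since $y-nz$ determines $t$, the line $\mathcal C_2$ is simple. Its first and last sides are rays, so it divides the plane in two.

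The sign of a crossing is that of the determinant of the two directions:
\[
\begin{array}{c|cc}
&\mathcal C_2:\text{ gap }l&\mathcal C_2:\text{ observation}\\\hline
\mathcal C_1:\text{ gap }k&l-k&k-n\\
\mathcal C_1:\text{ observation}&-l&n
\end{array}
\]
If the closed sides for gaps $k$ and $l$ meet, then $W_{(k)}\le s\le z\le t\le W_{(l+1)}$. Also $s<t$, since otherwise $A(s)=B(s)=0$. Hence $l\ge k$.

Translate $\mathcal C_1$ by a small generic vector. All intersections become transversal crossings interior to sides, and disjoint sides stay disjoint. Each admissible pair gives a positive crossing, which survives the translation. Signs alternate along $\mathcal C_1$, so there are at least $\Lambda_{n,3}-1$ negative crossings. Each comes from a gap side and an observation side that met before the translation, and hence from a solution counted by $Y$ or $Y'$. A point belongs to at most two closed gaps, which gives the factor 2. \qed

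\subsection{Proof of Lemma \ref{box}:}
We may assume $M_2\ge1$. Let $\mu_j$ be the mean measure of the observations in $I_j$, of total mass $M_j$. Write $\bar N,\bar A,\bar B,\bar\psi$ for expectations, and put
\[
\varphi_1(s)=s+\frac{\bar A(s)}{\bar N(s)},\quad
\varphi_2(t)=t-\frac{\bar B(t)}{n-\bar N(t)},\quad
L=\log n,\quad e_j=\frac{La_j\sqrt{M_j}}{w_j}.
\]

\emph{Step 1: typical samples.} Call the observations in $I_j$ \emph{typical} if $|N-\bar N|\le L\sqrt{M_j}$ throughout $I_j$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, this fails with probability at most $2e^{-2L^2}$. Since $Y\le2n^2$, atypical samples contribute $O(1)$ to the expectation.

Suppose the observations in $I_1$ are typical. By integration, their sum and each $A(s)$, $s\in I_1$, are within $w_1e_1$ of their means. An element of $\Phi(s)$ has the form $s+A(s)/\nu$, with $\nu\ge w_1$ and $|\nu-\bar N(s)|\le2L\sqrt{M_1}$. As $\bar A(s)\le2w_1a_1$, this element is within $5e_1$ of $\varphi_1(s)$. The symmetric statements hold for $I_2$.

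Let $\mathcal K$ be the deterministic set of $(s,t)\in I_1\times I_2$ for which some $z$ satisfies
\begin{equation}\label{K}
|z-\varphi_1(s)|\le5e_1,\quad|z-\varphi_2(t)|\le5e_2,\quad|z-\bar\psi(s,t)|\le3(w_1e_1+w_2e_2)/n .
\end{equation}
Steps 2 and 3 show that the expectation in the lemma is at most
\begin{equation}\label{goal}
C\sqrt{M_2}+CT,\qquad T=\frac{(\mu_1\otimes\mu_2)(\mathcal K)}{\sqrt{M_1M_2}},
\end{equation}
where $T=0$ if $M_1=0$. Step 4 bounds $T$.

\emph{Step 2: a chain in $I_2$.} Place one observation at a point $t$ of the core of $I_2$. We shall integrate against $\mu_2(dt)$ at the end. Draw and fix i.i.d.\ sequences in the parts of $I_2$ above and below $t$. For $0\le i<M_2$, \emph{configuration} $i$ consists of $t$, the first $i$ upper points and the first $M_2-1-i$ lower points. The actual sample uses an independent binomial index $i$, whose atoms are at most $C/\sqrt{M_2}$ because $t$ is in the core. It therefore suffices to bound the number of solutions $(s,t)$ summed over all typical configurations, and multiply by $C/\sqrt{M_2}$.

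In configuration $i$, let $B_i=B(t)$, let $\nu_i=w_2+i$, and let $\gamma_i$ be $2B_i$ minus the sum of the observations outside $I_1$. The set $\Psi(t)$ is
\[
\Psi_i=\big[t-B_i/\nu_i,\ t-B_i/(\nu_i+1)\big].
\]
Passing from $i$ to $i+1$ replaces a point $t-u$ by a point $t+v$. This adds $v$ to $B_i$ and $v-u$ to $\gamma_i$. Hence $|\gamma_{i+1}-\gamma_i|\le|I_2|\le a_2/32$. Moreover $B_i\ge w_2a_2$, and for $i+2<M_2$ we have $\nu_i+2\le2w_2$, so
\[
\min\Psi_{i+2}-\max\Psi_i\ge\frac1{\nu_i+2}\Big(\frac{B_i}{\nu_i+1}-2|I_2|\Big)\ge\frac{a_2}{8w_2}.
\]

Treat the two parities separately, and retain only the typical $i$ of one parity, assuming there are some. Define $\gamma:\mathbb R\to\mathbb R$ to equal $\gamma_i$ on each retained $\Psi_i$, to be linear between them, and to be constant beyond them. By the last two estimates, $\gamma$ is Lipschitz with constant $w_2/2$. Let $S_1$ be the sum of the observations in $I_1$, and define $z(s)$, $s\in I_1$, by
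\begin{equation}\label{z}
nz(s)+\gamma(z(s))=2A(s)+S_1 .
\end{equation}
The function $z(\cdot)$ is continuous and increasing. Its slope is at most $2N(s)/(n-w_2/2)<2$, because $N(s)\le n-w_2$.

Call $s$ a \emph{root} if $z(s)\in\Phi(s)$. Let $I'$ be the set of $s$ in the core of $I_1$ for which $z(s)$ lies in the convex hull of the retained $\Psi_i$. This set is an interval. If $s$ is in the core and $(s,t)$ is a solution in a retained configuration $i$, then $\psi(s,t)$ solves \eqref{z}. So $s$ is a root in $I'$, and $z(s)\in\Psi_i$ determines $i$. It remains to count the roots in $I'$.

Between observations, $\Phi(s)-z(s)$ is strictly increasing. Between two roots that are not observations, it must therefore jump from a nonnegative to a nonpositive value, and the observation where it does so is a root. Hence
\begin{equation}\label{roots}
\#\{\text{roots in }I'\}\le1+2\,\#\{\text{observations in }I'\text{ that are roots}\}.
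\end{equation}

Suppose the observations in $I_1$ are typical. Then every root $s\in I'$ has $(s,t)\in\mathcal K$, with $z=z(s)$ in \eqref{K}. The first inequality holds because $z(s)\in\Phi(s)$. The second holds on every retained $\Psi_i$, hence on their convex hull. The third follows from \eqref{z}, since $2A(s)+S_1$ is within $3w_1e_1$ of its mean, and every value of $\gamma$ is within $3w_2e_2$ of $2\bar B(t)-E(S-S_1)$.

\emph{Step 3: a chain in $I_1$.} The function $\gamma$ does not depend on the observations in $I_1$. Place one of them at a point $s$ of the core. We claim that $s$ is then a root with probability at most $C/\sqrt{M_1}$.

Generate the others from two fixed sequences and a binomial index, as in Step 2. Suppose $s$ is a root in two configurations, having $k$ and $k'=k+D$ observations below $s$, with $D\ge2$. The values of $A(s)$ differ by at most $D|I_1|$, and so do those of $S_1$. The left side of \eqref{z} has slope at least $n/2$ in $z$, so the two values of $z(s)$ satisfy $|z-z'|\le6D|I_1|/n$. On the other hand, $A(s)\ge w_1a_1$ and $k+1\le2w_1$, so
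\[
z-z'\ge\frac{A(s)}{k+1}-\frac{A(s)+D|I_1|}{k'}\ge\frac1{k'}\Big(\frac{(D-1)a_1}2-D|I_1|\Big).
\]
Since $k'\le n$, we obtain $Da_1/4\le7D|I_1|$, contrary to \eqref{hyp}. At most two values of the index therefore make $s$ a root, which proves the claim.

Restricted to typical observations in $I_1$, the expectation of \eqref{roots} is thus at most
\[
1+CM_1^{-1/2}\mu_1\{s:(s,t)\in\mathcal K\},
\]
the second term being absent if $M_1=0$. Summing over the two parities, multiplying by $C/\sqrt{M_2}$ and integrating against $\mu_2(dt)$ gives \eqref{goal}.

\emph{Step 4: the size of $\mathcal K$.} Put $m=\sqrt{M_1M_2}$. Clearly $T\le m$, which suffices if $m\le n^{2/3}$. Assume $m>n^{2/3}$. Then both $M_j$ exceed 1, so both $\mu_j$ have densities.

Let $(s,t),(s',t)\in\mathcal K$ with $s<s'$. The corresponding values of $z$ in \eqref{K} differ by at most $10e_2$. Since $\bar\psi(s',t)-\bar\psi(s,t)\ge2w_1(s'-s)/n$, we get
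\[
s'-s\le C(e_1+ne_2/w_1),\qquad|\varphi_1(s')-\varphi_1(s)|\le10(e_1+e_2).
\]
On $I_1$, the function $2s-\varphi_1(s)$ has differential $\bar A\bar N^{-2}d\mu_1\ge(a_1/4w_1)\,d\mu_1$. Therefore
\[
\mu_1[s,s']\le\frac{Cw_1}{a_1}\Big(e_1+\frac{ne_2}{w_1}\Big)=CL\sqrt{M_1}\Big(1+\frac{ne_2}{w_1e_1}\Big).
\]
This bounds every section of $\mathcal K$ with $t$ fixed. The symmetric bound holds with $s$ fixed. Applying Fubini's theorem in both orders,
\[
T\le CL\sqrt n+CL\min\Big(\sqrt{M_2}\,\frac{ne_2}{w_1e_1},\ \sqrt{M_1}\,\frac{ne_1}{w_2e_2}\Big).
\]
The product of the two terms in the minimum is $mn^2/(w_1w_2)\le n^2/m\le n^{4/3}$. Hence $T\le CLn^{2/3}$. \qed

\subsection{Proof of Theorem \ref{T2}:}
\emph{Upper bound.} Changing the signs of the observations interchanges $Y$ and $Y'$. By Lemma \ref{curves}, it suffices to bound $EY$ uniformly in $F$.

If $t=W_{(n)}$, then $\psi(s,t)=s+d(s)$, and a solution has $N(s-)\le A(s)/d(s)\le N(s)$. Almost surely, $s$ is then an admissible level, a pivot or an extreme observation. The case $s=W_{(1)}$ is symmetric. By Theorem \ref{T1}, these solutions contribute $O(\sqrt n)$.

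For any other solution, $\alpha=z-s$ and $\beta=t-z$ are positive. Divide any observations at $s$ and $t$ fractionally, so that the outer clusters have masses $A(s)/\alpha$ and $B(t)/\beta$. Their sums of $W_i-z$ are $-2A(s)$ and $2B(t)$. Since $z=\psi(s,t)$,
\begin{equation}\label{middle}
\sum_{s\le W_i\le t}\omega_i(W_i-z)=0,
\end{equation}
where $\omega_i=1$ for $s<W_i<t$ and $\omega_i\in[0,1]$ at the endpoints.

Partition every block into 300 intervals of equal length. These intervals and the single marks will be called \emph{cells}. Suppose first that $\beta\ge\alpha$. Then
\[
A(t)\le A(s)+(t-s)N(t)\le3\beta N(t),\qquad B(t)\le\beta(n-N(t-)).
\]
By Lemma \ref{block}, the cell containing $t$ has length at most $8\beta/300<\beta/33$, so it lies to the right of $z$. Consider the subsample of the $n'$ observations to the left of this cell.

If $s$ exceeds the whole subsample, all weights in \eqref{middle} vanish. Then $t$ is the first observation in its cell and $s$ is in the preceding gap. This accounts for at most one solution per cell.

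Otherwise, mark the subsample by the rule of Section \ref{model}, keep also the original marks that belong to it, and form its cells. In \eqref{middle}, delete the terms from the cell of $t$ and raise any weight at $s$ to 1. Neither operation increases the sum, so the function $B$ of the subsample satisfies $B(s)\le\alpha(n'-N(s-))$. Also $A(s)\le\alpha N(s)$. Lemma \ref{block}, applied to the subsample, shows that its cell containing $s$ has length less than $\alpha/33$.

If $\alpha>\beta$, choose the cell of $s$ first and use the subsample to its right. This subsample contains $t$, and the same argument applies. Apart from $O(\log n)$ exceptions, every remaining solution thus lies in one of $O(\log^2n)$ pairs of cells, with lengths less than $\alpha/33$ and $\beta/33$.

We next pass to cores. For a cell that is an interval, let $\theta$ be the distribution function of $F$ conditioned on it. Its \emph{windows} are the subintervals
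\[
\{\theta\le2^{-i}\},\qquad\{\theta\ge1-2^{-i}\},\qquad0\le i\le\lceil5\log_2n\rceil .
\]
A single mark is its own window. Outside an event of probability $O(n^{-4}\log^2n)$, the two smallest windows of every interval cell contain no observations. The cores of the windows then cover each cell. The exceptional event contributes $O(1)$ to $EY$.

There are $O(\log^4n)$ pairs of windows $(I_1,I_2)$. For each pair, condition on the marks, on the counts $M_1,M_2$ and on the observations outside $I_1\cup I_2$. Remark \ref{cond} applies separately for each value of $n'$, because this value fixes all marked ranks and is unchanged when observations move within $I_1$ or $I_2$. We are therefore in the setting of Lemma \ref{box}.

Condition \eqref{hyp} depends only on the conditioning, and it holds whenever the pair receives a solution in the above construction. Indeed, $\max(M_j,1)\le w_j$ by \eqref{ranks} and the exclusion of $s=W_{(1)}$ and $t=W_{(n)}$. Furthermore,
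\[
33|I_1|<\alpha\le A(s)/N(s-)\le a_1+|I_1|,
\]
and likewise for $I_2$. Summing the bound of Lemma \ref{box} over the pairs gives $EY\le Cn^{2/3}(\log n)^5$.

\emph{Lower bound.} We use throughout that $\lambda/n=\lambda^{-1/2}$. The law \eqref{jumps} satisfies $E[J-2t;\,J>t]=0$ for $\frac12\le t\le1$, and $P(J=2)=\frac18$. Call an increment \emph{plain} if it contains no jump, or exactly one jump and that jump is $\pm2$. Call it \emph{special} otherwise.

Fix $s\in[-0.8,-0.6]$ and $t\in[0.6,0.8]$. All estimates are uniform in these points. Let $N_+$ count the special increments above $t$, and let $R_+$ be the sum of $W_i-2t$ over them. Define $N_-,R_-$ from the special increments below $s$, using $W_i-2s$. Multiple jumps affect $ER_+$ by $O(\lambda^2/n)$ and the Brownian part affects it by $O(\lambda n^{-1/2})$. Hence
\[
ER_+=-(2-2t)\lambda/8+O(\sqrt\lambda),\qquad\operatorname{Var}R_+=O(\lambda),
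\]
and symmetrically for $R_-$.

Near $s$ and $t$, the sub-probability density of a special increment is $O(\lambda/n)$. So, with probability at least $c$, no special increment lies within $60/\lambda$ of $s$ or $t$. By Chebyshev's inequality we can fix $K$ such that, with probability at least $c/2$ for large $n$, this holds, there are at most $\lambda$ special increments, and $|R_\pm-ER_\pm|\le K\sqrt\lambda$. Condition on special increments with these properties.

Let $nz_*$ be the sum of the special increments in $(s,t)$, so that $|z_*|\le\lambda^{-1/2}$. Let $j_+$ be the integer nearest to
\[
-\frac{R_++N_+z_*}{2-2t+z_*}=\frac\lambda8+O(\sqrt\lambda),
\]
and define $j_-$ symmetrically. The numbers of plain increments with jumps $-2$ and $2$ are two coordinates of a multinomial vector, each with mean $\lambda/8+O(\sqrt\lambda)$. By Stirling's formula, they equal $(j_-,j_+)$ with probability at least $c/\lambda$.

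The Brownian parts of the plain increments are still independent $N(0,1/n)$ variables. With probability at least $\frac12$, each is smaller than $0.1$ in absolute value, and their sum over each of the three plain types is at most 10 in absolute value.

On these events, split the sample at $s$ and $t$, and call the cluster means $z_-,z,z_+$. The upper cluster has at least $\lambda/9$ members, and the choice of $j_+$ gives
\[
\Big|\sum_{W_i>t}(W_i-2t+z_*)\Big|\le11 .
\]
The middle cluster has at least $n-2\lambda$ members, and its sum is within 10 of $nz_*$. For large $n$, therefore,
\[
|z_+-2t+z_*|\le\frac{99}\lambda,\qquad|z-z_*|\le\frac{2\lambda|z_*|+10}{n-2\lambda}\le\frac3\lambda .
\]
Thus $(z+z_+)/2$ is within $51/\lambda$ of $t$, and likewise $(z_-+z)/2$ is within $51/\lambda$ of $s$. No increment lies within $60/\lambda$ of either point, so these midpoints form an admissible pair.

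Each $(s,t)$ therefore has an admissible pair within $51/\lambda$ of it, in both coordinates, with probability at least $c/\lambda$. Summing over a grid of spacing $120/\lambda$, which has at least $c\lambda^2$ points, gives $E\Lambda_{n,3}\ge c\lambda=cn^{2/3}$. \qed

\begin{thebibliography}{99}\small
\bibitem{BPDa} Bharath, K., Pozdnyakov, V. and Dey, D. K. (2011). Asymptotics of the empirical cross-over function. arXiv:1112.3427.
\bibitem{BPDb} Bharath, K., Pozdnyakov, V. and Dey, D. K. (2012). Asymptotics of a clustering criterion for smooth distributions. arXiv:1205.2123.
\bibitem{BPD} Bharath, K., Pozdnyakov, V. and Dey, D. K. (2013). Can tests for jumps be viewed as tests for clusters? arXiv:1310.1630.
\bibitem{BJZ} Blanchard, M., Jaffe, A. Q. and Zhivotovskiy, N. (2025). Consistency and inconsistency in $k$-means clustering. arXiv:2507.06226.
\bibitem{Erd} Erd\H os, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 898--902.
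\bibitem{Har} Hartigan, J. A. (1978). Asymptotic distributions for clustering criteria. \emph{Ann. Statist.} 6, 117--131.
\bibitem{IKI} Inaba, M., Katoh, N. and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. \emph{Proc. 10th Symp. Computational Geometry}, 332--339.
\bibitem{Kie} Kieffer, J. C. (1983). Uniqueness of locally optimal quantizer for log-concave density and convex error weighting function. \emph{IEEE Trans. Inform. Theory} 29, 42--47.
\bibitem{Koe} Koenker, R. (1993). When are expectiles percentiles? \emph{Econometric Theory} 9, 526--527.
\bibitem{Led} Lederman, R. R., Silva-S\'anchez, D., Chen, Z., Mordant, G., Balanov, A. and Bendory, T. (2026). The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.
\bibitem{Llo} Lloyd, S. P. (1982). Least squares quantization in PCM. \emph{IEEE Trans. Inform. Theory} 28, 129--137.
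\bibitem{Man} Mancini, C. (2009). Non-parametric threshold estimation for models with stochastic diffusion coefficient and jumps. \emph{Scand. J. Statist.} 36, 270--296.
\bibitem{Mas} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1269--1283.
\bibitem{NN} Nielsen, F. and Nock, R. (2014). Further heuristics for $k$-means: the merge-and-split heuristic and the $(k,l)$-means. arXiv:1406.6314.
\bibitem{Pol} Pollard, D. (1982). A central limit theorem for $k$-means clustering. \emph{Ann. Probab.} 10, 919--926.
\bibitem{Smi} Smirnov, N. V. (1939). Sur les \'ecarts de la courbe de distribution empirique. \emph{Mat. Sbornik} 6(48), 3--26.
\end{thebibliography}
\end{document}
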